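# Exact exponential rates of posterior consistency in survival models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Lee gave sufficient conditions for a neutral to the right prior to have a consistent posterior on a bounded interval, when the data are right censored and the true distribution is continuous. We determine how fast the posterior concentrates, for any mixture of exact, right, left and interval censored observations coarsened at random. The prior has a continuous, strictly increasing mean cumulative hazard, and its size-biased jump distribution is regularly varying with index one at zero, locally uniformly in time. The last condition is weaker than those of Kim and Lee and is necessary for homogeneous priors. The true distribution may have atoms, provided the prior allows jumps of all sizes at those that can be observed exactly. We prove that the finite-dimensional posterior distributions almost surely satisfy a large deviation principle. Its rate is given by the Kullback–Leibler divergence between the laws of the observed data, so it is the same for all these priors. Corresponding sup-norm bounds hold on the whole half-line if every atom of the true distribution can be observed exactly.

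*Key words and phrases.* Posterior consistency, large deviations, neutral to the right process, interval censoring, regular variation.

## 1. Introduction

Consider independent survival times from an unknown distribution $F$ on $(0,\infty)$, some of which are known only to lie in an interval. The neutral to the right processes of Doksum (1974), among them the Dirichlet, beta and gamma processes, are the classical priors for $F$. They are conjugate under right censoring [Ferguson and Phadia (1979), Hjort (1990), Kim (1999)].

Their large sample theory has relied on this conjugacy. Consistency of the Dirichlet posterior under right censoring was studied by Ghosh and Ramamoorthi (1995) and Ghosh, Ramamoorthi and Srikanth (1999). Kim and Lee (2001) found inconsistent neutral to the right priors and gave sufficient conditions for consistency by computing two posterior moments. Further accounts are in Dey, Erickson and Ramamoorthi (2003) and Ghosal and van der Vaart (2017, Chapter 13). Kim and Lee (2004) proved a Bernstein–von Mises theorem under stronger conditions, and Bladt and González Cázares (2025) extended both theorems to random priors that change with the sample size.

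Two questions remain. The first is how small the posterior probability of a fixed error is. For uncensored data on a compact space and a Dirichlet prior, Ganesh and O'Connell (2000) answered it with a large deviation principle; Feng (2025) gives an unconditional version. The second is what happens under other kinds of censoring. Without exact observations the model is dominated, and the methods of Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000) are available. When exact observations are mixed with left or interval censored ones, as in double censoring, the model is neither dominated nor conjugate. Zhou (2004) computed the Dirichlet Bayes estimator for such data, but we know of no general consistency theorem for neutral to the right priors in this setting.

In this paper we answer both questions. Under a regular variation condition on the small jumps of the prior, and a support condition at observable atoms, the posterior probability of a finite-dimensional event decays like $\exp(-n\inf K)$. Here $K$ is the Kullback–Leibler divergence of one censored observation. In particular, the convergence in the main theorem of Kim and Lee (2001) is exponentially fast, and their first condition can be deleted.

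Like Ganesh and O'Connell, we work on finite partitions. The posterior of the cell probabilities is no longer explicit, and we estimate it for arbitrary configurations of exact observations, ties included. Most censored observations then enter through their likelihood. The others, such as very short intervals, are replaced by exact values, as in the data augmentation used for computation by Doss (1994). Our estimates hold for every choice of these values, so no integrability or separation condition on the intervals is needed.

Section 2 describes the priors and the data. Section 3 identifies the relevant condition in the homogeneous case. The main theorem and its consequences are stated in Section 4, and the theorem is proved in Section 5.

## 2. Neutral to the right processes and censoring

Write $F(t)=F(0,t]$ and let $A(t)=\int_{(0,t]}dF(s)/(1-F(s-))$ be the cumulative hazard. Under the prior $\Pi$, $A$ is the sum of its jumps, and the pairs $(s,\Delta A(s))$ form a Poisson process with intensity
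$$\nu(ds,dx)=x^{-1}\kappa_s(dx)\,\Lambda(ds).\tag{2.1}$$
Here $\kappa_s$ is a probability kernel on $(0,1)$, and $\Lambda(t)=\mathrm E A(t)$ is finite, continuous, strictly increasing and unbounded. Thus $1-F(t)=\prod_{s\le t}(1-\Delta A(s))$.

For a finite configuration $\mathbf s$ of exact observations, let $d_s$ be the number equal to $s$ and $y_s$ the number greater than $s$. Under the posterior $\Pi^{\mathbf s}$, $A$ has Poisson jumps with intensity $(1-x)^{y_s}\nu(ds,dx)$. At each observed $s$ it also has an independent fixed jump with law proportional to
$$x^{d_s-1}(1-x)^{y_s}\kappa_s(dx).\tag{2.2}$$
We always use this version [Hjort (1990), Kim (1999), James (2006)]. For every $\mathbf s$, with $w$ the predictive law of further observations $\mathbf s'$,
$$\Pi^{\mathbf s}(dF)\prod_iF(ds_i')=\Pi^{\mathbf s,\mathbf s'}(dF)\,w(d\mathbf s').\tag{2.3}$$
No regularity of the kernel is needed for (2.3). Indeed, $F\{s'\}=\Delta A(s')\prod_{s<s'}(1-\Delta A(s))$. Weighting by the product multiplies the intensity and the fixed jump laws before $s'$ by $1-x$. The factor $\Delta A(s')$ either multiplies the law of an existing fixed jump by $x$ or, by Mecke's formula, creates a fixed jump with law (2.2) and $d_{s'}=1$. Iteration gives (2.3).

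An observation is either the survival time itself or an interval $I=(l,r]$ containing it, where $0\le l<r\le\infty$ and $(l,\infty]$ means $(l,\infty)$. We assume coarsening at random [Heitjan and Rubin (1991)]. A *censoring mechanism* consists of a measurable function $\pi\ge0$ and a measure $\gamma$ on intervals such that
$$\pi(t)+\gamma\{I:t\in I\}=1\qquad\text{for all }t>0.\tag{2.4}$$
The law $P_F$ of one observation is $\pi(t)F(dt)$ on exact values and $F(I)\gamma(dI)$ on intervals. The standard schemes, and their mixtures, are of this form:

- For right censoring at $C$, $\pi(t)=\Pr(C\ge t)$ and $\gamma$ is the law of $(C,\infty)$.
- For double censoring at $C_1\le C_2$, $\pi(t)=\Pr(C_1<t\le C_2)$ and $\gamma$ is the sum of the laws of $(0,C_1]$ and $(C_2,\infty)$.
- For inspection at random times, $\pi=0$ and $\gamma$ is the mean measure of the intervals cut out by those times.

If $\mathbf s$ lists the exact observations in a sample of size $n$ and the $I_i$ are the censored ones, the posterior is
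$$\Pi_n(dF)\propto\prod_iF(I_i)\,\Pi^{\mathbf s}(dF).\tag{2.5}$$
The normalizing constant is positive, since with positive probability every $I_i$ contains a jump.

The data are iid from $P_{F^*}$, where $F^*$ is a distribution on $(0,\infty)$ with cumulative hazard $A^*$. Put $\mu(dt)=\pi(t)F^*(dt)$ and $Q(dI)=F^*(I)\gamma(dI)$. For finite measures let $D(\alpha\|\beta)=\int\log(d\alpha/d\beta)\,d\alpha$, which is $\infty$ unless $\alpha\ll\beta$. Our rate is
$$K(F)=D(P_{F^*}\|P_F)=D(\mu\|F)-D(\mu\|F^*)+\int\log\frac{F^*(I)}{F(I)}\,Q(dI).\tag{2.6}$$
Here $D(\mu\|F^*)=\int\pi\log\pi\,dF^*$ is finite. By the log-sum inequality, for any measurable class $\mathcal E$ of intervals,
$$\int_{\mathcal E}\log\frac{F^*(I)}{F(I)}\,Q(dI)\ge Q(\mathcal E)\log Q(\mathcal E).\tag{2.7}$$

For comparison, we recall Theorem 4.1 of Kim and Lee (2001). The data are right censored with censoring distribution $G$. For some $\tau<\infty$, $F^*(\tau-)<1$, $G(\tau-)<1$ and $A^*$ is continuous on $[0,\tau]$. On this interval $\Lambda$ has a bounded positive density and $\kappa_s(dx)=g_s(x)dx$, where

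**(C1)** $(1-x)g_s(x)$ is bounded;

**(C2)** as $x\to0$, $g_s(x)$ converges uniformly in $s$ to a function bounded away from $0$ and $\infty$.

Their conclusion is that $\Pi_n\{\sup_{t\le\tau}|A(t)-A^*(t)|>\varepsilon\}\to0$ almost surely for every $\varepsilon>0$.

## 3. Posterior consistency of homogeneous processes

We replace (C1) and (C2) by the following condition.

**(R)** For every $\tau<\infty$, $\inf_{s\le\tau}\kappa_s(0,x]>0$ for all $x>0$, and
$$\lim_{x\downarrow0}\ \sup_{s\le\tau}\left|\frac{\kappa_s(0,\lambda x]}{\kappa_s(0,x]}-\lambda\right|=0\qquad\text{for all }0<\lambda<1.$$

Integration shows that (C2) implies (R) on the same time interval. Call the prior *homogeneous* if $\kappa_s=\kappa$ for all $s$. A moment calculation in the spirit of Kim and Lee (2001, Section 3) shows that (R) cannot be weakened for such priors.

**Theorem 3.1.** *Let the prior be homogeneous and the data uncensored. Suppose that, for one continuous $F^*$, the posterior mean of $F(t)$ converges almost surely to $F^*(t)$ for each $t$. Then* (R) *holds.*

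*Proof.* Let $\varphi(u)=\int(1-x)^u\kappa(dx)$, which decreases to $0$. There are no ties, so the contributions of the fixed jumps telescope:
$$\int(1-F(t))\,d\Pi_n=\exp\Big(-\int_0^t\varphi(y_s)\Lambda(ds)\Big)\frac{\varphi(n)}{\varphi(y_t)}.$$
Given $\lambda\in(0,1)$, choose $t$ with $1-F^*(t)=\lambda$. Then $y_t/n\to\lambda$ and the exponential tends to $1$, so $\varphi(n)/\varphi(y_t)\to\lambda$. Since $\lambda$ is arbitrary and $\varphi$ is monotone, $\varphi(u)/\varphi(\lambda u)\to\lambda$ as $u\to\infty$.

Now $\varphi$ is the Laplace transform of the law of $-\log(1-x)$ under $\kappa$. By Karamata's Tauberian theorem [Bingham, Goldie and Teugels (1987), Section 1.7], a Laplace transform is regularly varying with index $-1$ at infinity if and only if the distribution function is regularly varying with index $1$ at zero. As $-\log(1-x)\sim x$, (R) follows. □

## 4. Main results

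If $s$ is an atom of $\mu$, the posterior of $\Delta A(s)$ is eventually carried by the support of $\kappa_s$. Atoms therefore require an assumption on that support.

**(S)** At every atom $s$ of $\mu$, the support of $\kappa_s$ is $[0,1]$.

This condition is vacuous when $F^*$ is continuous. Below, infima are over distributions $F$ on $(0,\infty)$, and vectors are measured in the maximum norm.

**Theorem 4.1.** *Let the prior* (2.1) *satisfy* (R). *Consider any censoring mechanism* (2.4) *and any $F^*$ for which* (S) *holds. Let $T(F)=(F(E_1),\dots,F(E_d))$, where each $E_i$ is a bounded interval $(0,t]$ or a singleton $\{s\}$ with $\mu\{s\}>0$. Then, with probability 1, for every Borel set $\Gamma\subset\mathbb R^d$,*
$$\begin{aligned}\liminf_n\frac1n\log\Pi_n\{T(F)\in\Gamma\}&\ge-\inf\{K(F):T(F)\in\operatorname{int}\Gamma\},\\ \limsup_n\frac1n\log\Pi_n\{T(F)\in\Gamma\}&\le-\lim_{\rho\downarrow0}\inf\{K(F):\operatorname{dist}(T(F),\Gamma)\le\rho\}.\end{aligned}\tag{4.1}$$

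Thus the posterior of $T(F)$ satisfies the large deviation principle whose rate function is the lower semicontinuous envelope of $y\mapsto\inf\{K(F):T(F)=y\}$. No identifiability is assumed.

For $0<\tau\le\infty$, let $\|\cdot\|_\tau$ be the supremum over finite $t\le\tau$, and put
$$K_\tau(\varepsilon)=\inf\{K(F):\|F-F^*\|_\tau>\varepsilon\}.$$

**Corollary 1.** *Assume* (R) *and* (S), *let $0<\tau\le\infty$, and suppose $\pi(s)>0$ at every atom $s\le\tau$ of $F^*$. With probability 1, for every $\varepsilon>0$, all limit points of*
$$\frac1n\log\Pi_n\{\|F-F^*\|_\tau>\varepsilon\}\quad\text{lie in}\quad[-K_\tau(\varepsilon),\,-K_\tau(\varepsilon-)].\tag{4.2}$$
*In particular, the limit is $-K_\tau(\varepsilon)$ for all but countably many $\varepsilon$. The exponent is positive for all $\varepsilon>0$ in each of the following cases:*

(a) *$\pi\ge\pi_0>0$ up to time $\tau$, in which case $K_\tau(\varepsilon)\ge2\pi_0^2\varepsilon^2$;*

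(b) *$\pi>0$ almost everywhere with respect to $F^*$;*

(c) *$F^*$ is continuous and $\gamma\{(0,t],(t,\infty):t\in J\}>0$ for every nonempty open interval $J\subset(0,\infty)$.*

*Proof.* If $\|F-F^*\|_\tau>\varepsilon$, then $|F(t)-F^*(t)|>\varepsilon$ at a rational $t$ or at $t=\tau$. The lower bound follows from (4.1).

For the upper bound, fix a rational $\rho>0$. As in the Glivenko–Cantelli theorem, there are finitely many sets $E$ such that
$$\|F-F^*\|_\tau\le\max_E|F(E)-F^*(E)|+\rho\qquad\text{for all }F.$$
Each $E$ is either $(0,t]$ with $t\le\tau$, or $(0,s]\setminus\{s\}$ with $s\le\tau$ an atom of $F^*$. By (4.1), the upper limit is at most $-K_\tau(\varepsilon-4\rho)$ when $4\rho<\varepsilon$. Let $\rho\downarrow0$. Only countably many maps $T$ have been used.

Let $v$ be the total variation distance between $P_F$ and $P_{F^*}$, so that $K(F)\ge2v^2$ by Pinsker's inequality. In case (a), integrating $1/\pi$ over exact values gives $\|F-F^*\|_\tau\le v/\pi_0$. In case (b), the same argument gives $F^*(B)-F(B)\le F^*\{\pi\le c\}+v/c$ for all Borel $B$ and $c>0$. Hence $K(F_i)\to0$ forces $F_i\to F^*$ in total variation. In case (c), $K(F_i)\to0$ implies $\int|F_i(I)-F^*(I)|\,d\gamma\to0$. A subsequence then converges to $F^*$ on a dense set, and hence uniformly. □

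Case (b) covers double censoring when almost every survival time can be observed exactly. Case (c) covers current status data with an inspection time of full support. We next return to the setting of Kim and Lee.

**Corollary 2.** *Assume the hypotheses of Kim and Lee recalled in Section 2, with* (C1) *and* (C2) *replaced by* (R) *on $(0,\tau]$. Put $S_0=1-F^*(\tau)$ and $\pi_0=1-G(\tau-)$. With probability 1, for $0<\varepsilon\le2$,*
$$\limsup_n\frac1n\log\Pi_n\{\|A-A^*\|_\tau>\varepsilon\}\le-\frac{\pi_0^2S_0^4\varepsilon^2}{8}.$$

*Proof.* Censor all observations at $\tau$, and replace $\nu$ after $\tau$ by $x^{-1}dx\,ds$. Neither change affects the posterior of $A$ on $[0,\tau]$, and Corollary 1(a) now applies. Suppose $\|F-F^*\|_\tau\le\rho\le S_0/2$. Integration by parts gives
$$|A(t)-A^*(t)|\le\int_0^t\Big|\frac1{1-F(s-)}-\frac1{1-F^*(s)}\Big|dF(s)+\Big|\int_0^t\frac{d(F-F^*)}{1-F^*}\Big|\le\frac{2\rho}{S_0^2}+\frac{2\rho}{S_0}.$$
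Take $\rho=S_0^2\varepsilon/4$. □

**Corollary 3.** *For a homogeneous prior the following are equivalent:*

(i) *the posterior is almost surely consistent in sup-norm for uncensored data from some continuous $F^*$;*

(ii) (R) *holds;*

(iii) (4.2) *holds for every censoring mechanism, every continuous $F^*$ and every $\tau\le\infty$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and Corollary 1 gives (ii)⇒(iii). For (iii)⇒(i), use $K_\infty(\varepsilon)\ge2\varepsilon^2$ when $\pi=1$. □

**Example 1.** Beta and gamma processes of the form (2.1), with concentration function locally bounded away from $0$ and $\infty$, have positive densities $g_s$ satisfying (C2) on bounded intervals. This includes Dirichlet processes with an atomless base measure of full support. Theorem 4.1 applies to them for every $F^*$ and every censoring mechanism. It also applies to $g_s(x)\propto1+x^\alpha$, $0<\alpha<1/2$, for which Kim and Lee (2004) found the slow contraction rate $n^{-\alpha}$. These priors nevertheless have the same exponent as the Dirichlet process.

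**Example 2.** Let $\kappa_s(dx)\propto\{\log(e/x)\}^\beta dx$. Conditions (R) and (S) hold for every real $\beta$, whereas (C2) requires $\beta=0$. For $\beta<-1$ the prior has only finitely many jumps on bounded intervals.

**Remark.** We do not claim that (R) is necessary for inhomogeneous priors.

## 5. Proofs of the main results

Throughout, (R) is assumed and $0\log0=0$. The three lemmas are deterministic, concern a fixed $\tau<\infty$, and hold along any subsequence of sample sizes. For integers $d\ge1$ and $u\ge0$, define
$$\ell_s(x)=\frac{\kappa_s(0,x]}x,\qquad R_s(d,u)=\log\frac{\int x^{d-1}(1-x)^u\kappa_s(dx)}{\ell_s\big(d/(d+u)\big)\operatorname{Beta}(d,u+1)}.$$
The estimates we need for these functions are in Theorem A.1 of the Appendix.

We begin with a single interval $B\subset(0,\tau]$. For each $n$, take any configuration of $m=m_n\le n$ points in $B$, with $m/n\to a$. Let $J_n$ be the image of
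$$m!\prod_s\frac{x_s^{d_s-1}(1-x_s)^{y_s}\kappa_s(dx_s)}{(d_s-1)!\,\ell_s(1/n)}$$
under $z=-\sum_s\log(1-x_s)$, where $s$ runs over the distinct points. If $m=0$, let $J_n$ be the unit mass at $0$. Put
$$W_n(u)=\int e^{-uz}J_n(dz),\qquad w_a(\theta)=a\log a+\theta\log\theta-(a+\theta)\log(a+\theta).$$

**Lemma 1.** *Let $\theta\ge0$ and $u=\lfloor n\theta\rfloor$.*

(i) $\limsup n^{-1}\log W_n(u)\le w_a(\theta)$.

(ii) *For each $h>0$ there is $\eta_0>0$, depending only on $h$, $\tau$ and the prior, such that $a<\eta_0\theta$ implies $\liminf n^{-1}\log W_n(u)\ge w_a(\theta)-h^2a$.*

*Proof.* Put $\xi_s=d_s/(d_s+y_s+u)$. The beta functions telescope, giving
$$\log W_n(u)=-\log\binom{m+u}m+\sum_sR_s(d_s,u+y_s)+\sum_s\log\frac{\ell_s(\xi_s)}{\ell_s(1/n)}.\tag{5.1}$$
The first term is $nw_a(\theta)+o(n)$ by Stirling's formula.

For fixed $x_0\in(0,1)$, only $O(\log n)$ points have $\xi_s>x_0$. Indeed, at such a point $y_s<(1-x_0)(d_s+y_s)$, so the number of remaining observations drops by a fixed factor. Also, the numbers $d_s+y_s$ are distinct integers in $[1,n]$, so
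$$\sum_s|\log(n\xi_s)|\le\sum_s\log d_s+n\log(1+\theta)+\sum_{i=1}^n\log(n/i)\le n\{2+\log(1+\theta)\}.$$
By Theorem A.1(i), for each $\varepsilon>0$ the last sum in (5.1) is at most $\varepsilon n\{3+\log(1+\theta)\}+O(\log^2n)$ in absolute value. It is therefore $o(n)$.

For (i), choose $x_0$ by Theorem A.1(ii) so that $R_s\le\varepsilon d_s$ when $\xi_s\le x_0$. For all integers $d\ge1$ and $v\ge0$,
$$x^{d-1}(1-x)^v\le\binom{d+v-1}{d-1}^{-1}=(d+v)\operatorname{Beta}(d,v+1).$$
Since $\ell_s$ is uniformly bounded below on $[x_0,1]$, each of the remaining $O(\log n)$ points has $R_s\le O(\log n)$. Hence $\sum_sR_s\le\varepsilon n+O(\log^2n)$, which proves (i).

For (ii), eventually $\xi_s\le m/u\le\eta_0$ for all $s$. If $\eta_0$ is small, Theorem A.1(ii) gives $\sum_sR_s\ge-h^2m$. □

Let $L_n$ be the law of $-\sum\log(1-x)$ over a Poisson process on $B\times(0,1)$ with intensity $(1-x)^{y_s}\nu(ds,dx)$. Put $M_n=J_n*L_n$.

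**Lemma 2.** (i) *For $0\le v<1$, $\limsup n^{-1}\log M_n\{z:e^{-z}\ge v\}\le a\log(1-v)$.*

(ii) *For each $\varepsilon\in(0,1)$ there is $\eta=\eta(\tau,\varepsilon)\in(0,\varepsilon/2]$ with the following property. Suppose either that $B$ is nondegenerate and $a<\eta$, or that $B=\{s\}$, $a>0$ and $\kappa_s$ has support $[0,1]$. Then, for all $z,\rho>0$,*
$$\liminf\frac1n\log M_n[z,\,z+\varepsilon a+\rho]\ge a\log(1-e^{-z})-\varepsilon(a+z).$$

*Proof.* The mass in (i) is at most $v^{-u}W_n(u)$, with $0^0=1$. Apply Lemma 1(i) with $\theta=av/(1-v)$.

If $B=\{s\}$, then $M_n$ is the image of $mx^{m-1}\kappa_s(dx)/\ell_s(1/n)$. Part (ii) follows from the support assumption and $|\log\ell_s(1/n)|=O(\log n)$.

Now let $B$ be nondegenerate. We tilt the fixed jumps exponentially, as in Cramér's theorem, and let the Poisson jumps supply the remainder. Set $h=\varepsilon^2/20$, take $\eta_0\le1$ from Lemma 1, and put
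$$\eta=\eta_0\varepsilon/2,\qquad\theta=\max\Big(\frac\varepsilon2,\frac a{e^z-1}\Big),\qquad z_\theta=\log(1+a/\theta)\le z.$$
Then $a<\eta_0\theta$. We have $w_a'(\theta)=-z_\theta$ and $w_a''\le4a/\theta^2$ on $[\theta/2,\infty)$, so
$$w_a(\theta\pm h\theta)\le w_a(\theta)\mp h\theta z_\theta+2ah^2.$$
Let $\delta>0$, $\sigma=(3ha+\delta)/\theta$ and $u=\lfloor n\theta\rfloor$. Apply the exponential Markov inequality to the probability measure $e^{-u\zeta}J_n(d\zeta)/W_n(u)$, using Lemma 1(i) at $\theta\pm h\theta$ and Lemma 1(ii) at $\theta$. Its mass outside $[z_\theta-\sigma,z_\theta+\sigma]$ is at most
$$2\exp\{n(3ah^2-h\theta\sigma)+o(n)\}=2e^{-nh\delta+o(n)}\to0.$$
Since $w_a(\theta)+\theta z_\theta=a\log(1-e^{-z_\theta})$, it follows that
$$\liminf\frac1n\log J_n[z_\theta-\sigma,z_\theta+\sigma]\ge a\log(1-e^{-z_\theta})-4ha-\delta.\tag{5.2}$$
Moreover,
$$a\log(1-e^{-z_\theta})\ge a\log(1-e^{-z})-\varepsilon z/2.$$
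This is trivial if $z_\theta=z$ or $a=0$. Otherwise it follows from concavity, because the derivative of $a\log(1-e^{-\zeta})$ at $z_\theta$ is $\theta=\varepsilon/2$.

Let $L$ be the law $L_n$ for the empty configuration. Since $y_s\le m$, the Poisson change of measure gives $L_n(d\zeta)\ge e^{-m\zeta}L(d\zeta)$. By (R) and $\Lambda(B)>0$, the jump measure of $L$ has positive support points arbitrarily near $0$. So $L$ charges every open subinterval of $(0,\infty)$: require a suitable number of jumps near one small support point, and a small total from all other jumps. With $z'=z-z_\theta+\sigma$, we obtain
$$\liminf\frac1n\log L_n[z',z'+\delta]\ge-a(z+\sigma+\delta).\tag{5.3}$$

The sum of the intervals in (5.2) and (5.3) is $[z,z+2\sigma+\delta]$. As $\sigma\le0.3\varepsilon a+2\delta/\varepsilon$, it lies in $[z,z+\varepsilon a+\rho]$ for small $\delta$. Add the two bounds, use $a<\varepsilon/2$ and $4h\le\varepsilon/5$, and let $\delta\downarrow0$. □

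Next let $B_1<\dots<B_k$ be a partition of $(0,\infty)$ into intervals, possibly degenerate, with $B_k=(\tau,\infty)$. Write $p_j=F(B_j)$.

**Lemma 3.** *Let $\mathbf s_n$ have at most $n$ points, $m_j$ of them in $B_j$, with $m_j/n\to a_j$. There are constants $N_n>0$ such that $\widetilde\Pi_n=N_n\Pi^{\mathbf s_n}$ has the following properties.*

(i) *For every closed subset $C$ of the simplex,*
$$\limsup\frac1n\log\widetilde\Pi_n\{p\in C\}\le\sup_{p\in C}\sum_ja_j\log p_j.$$

(ii) *If each $(B_j,a_j)$, $j<k$, satisfies the hypothesis of Lemma 2(ii), then for every strictly positive probability vector $q$,*
$$\liminf\frac1n\log\widetilde\Pi_n\{p_j\ge e^{-2\varepsilon}q_j\text{ for all }j\}\ge\sum_ja_j\log q_j-\varepsilon\{3+\log(1/q_k)\}.$$

*Proof.* The variables $Z_j=-\sum_{s\in B_j}\log(1-\Delta A(s))$, $j<k$, are independent under $\Pi^{\mathbf s_n}$. The law of $Z_j$ is proportional to $e^{-r_jz}M_{n,j}(dz)$, where $r_j=\sum_{i>j}m_i$ and $M_{n,j}$ is the measure of Lemma 2 for the points in $B_j$. Choose $N_n$ so that the image of $\widetilde\Pi_n$ is the product of these unnormalized measures. With $v_j=e^{-Z_j}$, we have $p_j=(1-v_j)\prod_{i<j}v_i$ for $j<k$ and $p_k=\prod_{i<k}v_i$. Thus
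$$\sum_{j\le k}a_j\log p_j=\sum_{j<k}\Big\{a_j\log(1-v_j)+\Big(\sum_{i>j}a_i\Big)\log v_j\Big\}.\tag{5.4}$$

By Lemma 2(i), the upper exponential rate of a nondegenerate box $\prod_j[v_j',v_j'']\subset[0,1]^{k-1}$ is at most
$$\sum_{j<k}\Big\{a_j\log(1-v_j')+\Big(\sum_{i>j}a_i\Big)\log v_j''\Big\}.$$
This tends to (5.4) as the box shrinks to $v$. The preimage of $C$ in the cube is compact, so a finite covering proves (i).

For (ii), let $z_j>0$ be the values of $Z_j$ that correspond to $q$, so that $\sum_jz_j=\log(1/q_k)$. On the box $z_j\le Z_j\le z_j+\varepsilon a_j+\varepsilon/k$ we have $\sum_j(Z_j-z_j)\le2\varepsilon$. Hence $p_j\ge e^{-2\varepsilon}q_j$ for all $j$, and $\sum_jr_jZ_j\le\sum_jr_jz_j+2\varepsilon n$. Now use Lemma 2(ii) and (5.4). □

**Proof of Theorem 4.1.** Fix $\varepsilon\in(0,1/12)$ and put $\varepsilon_*=\varepsilon\log(1/\varepsilon)$. All constants implied by $O(\varepsilon_*)$ are absolute.

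*Step 1: the partition.* Say that $I$ *splits* a set if it meets the set without containing it. Choose $\tau<\infty$ such that all $E_i\subset(0,\tau)$, $\mu\{\tau\}=0$ and $Q\{I\text{ splits }(\tau,\infty)\}\le\varepsilon$. Take $\eta=\eta(\tau,\varepsilon)$ from Lemma 2. Since $Q\{F^*(I)=0\}=0$, there is $b>0$ with $Q\{F^*(I)\le b\}<\eta/4$.

Take increasing finite grids in $[0,\tau]$ that contain $0$, $\tau$ and the points defining the $E_i$. Let their union be dense and contain all atoms in $(0,\tau]$ of $F^*$ and of the $Q$-distributions of $l$ and $r$. A grid cuts $(0,\tau]$ into cells $(t',t]$. If $\mu\{t\}>0$, cut this cell further into $(t',t)$ and $\{t\}$. Add the last cell $B_k=(\tau,\infty)$. Let $I^-$ be the union of the cells contained in $I$, and $I^+$ the union of those meeting $I$. For a sufficiently late grid,
$$\begin{gathered}\mu(B_j)<\eta/2\quad\text{for nondegenerate }B_j,\ j<k,\\ Q\{I\text{ splits }B_j\}\le\min(\varepsilon^2b,\eta/4)\quad\text{for }j<k,\\ Q\{I\text{ does not split }B_k,\ F^*(I^-)<b\}<\eta/4.\end{gathered}\tag{5.5}$$
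For the first two statements, note that $I$ can split a bounded cell only if $l$ or $r$ lies in its interior. The largest mass of an open gap of the grid tends to $0$, under $\mu$ and under both endpoint distributions. The third statement holds because $F^*(I^-)\uparrow F^*(I)$ whenever $I$ does not split $B_k$.

Fix such a grid, and divide the intervals into three classes:

- $\mathcal G$: those that do not split $B_k$ and have $F^*(I^-)\ge b$;
- $\mathcal D$: those that split $B_k$ and contain $B_{k-1}$;
- $\mathcal B$: all others.

An interval in $\mathcal B$ that splits $B_k$ and meets $(0,\tau]$ must split $B_{k-1}$. Therefore
$$Q(\mathcal G^c)\le2\varepsilon,\qquad Q\{I\in\mathcal B:I\text{ meets }(0,\tau]\}<\eta/2.\tag{5.6}$$
Also, for every probability vector $p$ on the cells,
$$\int_{\mathcal G}p(I^+\setminus I^-)\,dQ\le\sum_{j<k}p_j\,Q\{I\text{ splits }B_j\}\le\varepsilon^2b.\tag{5.7}$$

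Classify exact observations by their cell and censored ones by $(I^-,I^+)$. There are finitely many types. We work on the event of probability 1 on which their frequencies converge to their probabilities.

*Step 2: imputation.* Put $H_n(F)=\prod_{I_i\in\mathcal G\cup\mathcal D}F(I_i)$. By (2.3) and (2.5), $\Pi_n\{T\in\Gamma\}$ is a weighted average of the ratios
$$\frac{\int_{\{T\in\Gamma\}}H_n\,d\Pi^{\mathbf s,\mathbf s'}}{\int H_n\,d\Pi^{\mathbf s,\mathbf s'}},\qquad\mathbf s'\in\prod_{I_i\in\mathcal B}I_i.\tag{5.8}$$
It is therefore enough to bound (5.8) along an arbitrary sequence of choices $\mathbf s_n'$.

Passing to subsequences, we may assume that the cell counts of $(\mathbf s,\mathbf s_n')$, divided by $n$, converge to $a_j=\mu_j+\beta_j$. Here $\mu_j=\mu(B_j)$, $\beta_j\ge0$ and $|\beta|=\sum_j\beta_j\le2\varepsilon$. By (5.5) and (5.6), $a_j<\eta$ for each nondegenerate bounded cell. Singleton cells have $a_j>0$ and are covered by (S). So both parts of Lemma 3 apply, and we replace $\Pi^{\mathbf s,\mathbf s_n'}$ in (5.8) by $\widetilde\Pi_n$.

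Define
$$\Psi^\pm(p)=D(a\|p)-D(\mu\|F^*)+\int_{\mathcal G}\log\frac{F^*(I)}{p(I^\pm)}\,dQ.$$
Since $F^*(I)\ge b$ on $\mathcal G$, there is a finite constant $c$ such that, for all $p$ and both signs,
$$\sum_ja_j\log p_j+\int_{\mathcal G}\log p(I^\pm)\,dQ=c-\Psi^\pm(p).\tag{5.9}$$

*Step 3: the upper estimate.* We have $H_n\le\prod_{I_i\in\mathcal G}p(I_i^+)$. So for each $\lambda\in(0,1)$, eventually
$$n^{-1}\log H_n\le\lambda\int_{\mathcal G}\log p(I^+)\,dQ\qquad\text{for all }F.$$
Both terms on the left of (5.9) are continuous maps from the simplex to $[-\infty,0]$. Cover a closed set $C$ by finitely many small closed sets, apply Lemma 3(i), and let $\lambda\uparrow1$. This gives
$$\limsup\frac1n\log\int_{\{p\in C\}}H_n\,d\widetilde\Pi_n\le c-\inf_C\Psi^+.\tag{5.10}$$

We now compare $\Psi^+$ with $K$. Let $F^p$ give mass $p_j$ to $B_j$, distributed in proportion to $\mu$ if $\mu_j>0$ and arbitrarily otherwise. Put $F_p=(1-\varepsilon)F^p+\varepsilon F^*$. We claim that
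$$K(F_p)\le\Psi^+(p)+O(\varepsilon_*).\tag{5.11}$$
We may assume $\Psi^+(p)<\infty$. Since $a_j\ge\mu_j$ and $a_j\ge\beta_j$,
$$D(a\|p)\ge\sum_j\mu_j\log\frac{\mu_j}{p_j}+\sum_j\beta_j\log\frac{\beta_j}{p_j}\ge D(\mu\|F^p)+|\beta|\log|\beta|.$$
As $F_p\ge(1-\varepsilon)F^p$, this gives $D(\mu\|F_p)\le D(a\|p)+O(\varepsilon_*)$.

On $\mathcal G$ we have $F_p(I)\ge\varepsilon b$ and $(1-\varepsilon)p(I^+)\le F_p(I)+p(I^+\setminus I^-)$. Hence
$$\log\frac{p(I^+)}{F_p(I)}\le-\log(1-\varepsilon)+\frac{p(I^+\setminus I^-)}{\varepsilon b},$$
and the right side has integral $O(\varepsilon)$ by (5.7). Finally, $F_p\ge\varepsilon F^*$, so $\mathcal G^c$ contributes at most $2\varepsilon\log(1/\varepsilon)$ to (2.6). This proves (5.11).

*Step 4: the lower estimate.* Let $K(F_0)<\infty$. Choose a strictly positive probability vector $q$ with
$$q_j\ge(1-6\varepsilon)F_0(B_j)+\varepsilon F^*(B_j)+\beta_j\quad\text{for all }j,\qquad q_{k-1},q_k\ge\varepsilon.$$
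This is possible because the requirements use total mass at most $1-\varepsilon$. The log-sum inequality gives
$$D(a\|q)\le\sum_j\mu_j\log\frac{\mu_j}{(1-6\varepsilon)F_0(B_j)}\le D(\mu\|F_0)+O(\varepsilon).$$
On $\mathcal G$ we have $q(I^-)\ge\varepsilon b$ and $q(I^+)\ge(1-6\varepsilon)F_0(I)$, so
$$\log\frac{F^*(I)}{q(I^-)}\le\log\frac{F^*(I)}{F_0(I)}-\log(1-6\varepsilon)+\frac{q(I^+\setminus I^-)}{\varepsilon b}.$$
Using (5.7), and (2.7) with $\mathcal E=\mathcal G^c$, we conclude that $\Psi^-(q)\le K(F_0)+O(\varepsilon_*)$.

Let $U=\{p_j\ge e^{-2\varepsilon}q_j\text{ for all }j\}$. On $U$ we have $p_j\ge(1-8\varepsilon)F_0(B_j)$ for all $j$, and therefore $|T(F)-T(F_0)|\le8\varepsilon$. Also, on $U$,
$$H_n\ge e^{-2\varepsilon n}\,\varepsilon^{\#\{i:I_i\in\mathcal D\}}\prod_{I_i\in\mathcal G}q(I_i^-).$$
Lemma 3(ii), (5.6) and (5.9) now yield
$$\liminf\frac1n\log\int_UH_n\,d\widetilde\Pi_n\ge c-K(F_0)-O(\varepsilon_*).\tag{5.12}$$

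*Step 5: conclusion.* Apply (5.10) and (5.11) to the whole simplex, using $K\ge0$, and apply (5.12) with $F_0=F^*$. They show that the upper and lower exponential rates of $\int H_n\,d\widetilde\Pi_n$ are both $c+O(\varepsilon_*)$.

Each $E_i$ is a union of cells, so $T$ is a linear function of $p$. Let $C$ be the closure of $\{p:T\in\Gamma\}$. For $p\in C$ we have $\operatorname{dist}(T(F_p),\Gamma)\le\varepsilon$. By (5.10) and (5.11), the upper exponential rate of (5.8) is at most
$$-\inf\{K(F):\operatorname{dist}(T(F),\Gamma)\le\varepsilon\}+O(\varepsilon_*).$$
By (5.12), its lower exponential rate is at least $-K(F_0)-O(\varepsilon_*)$ whenever $\Gamma$ contains the closed ball of radius $8\varepsilon$ about $T(F_0)$.

These bounds depend on neither the imputed values nor the subsequence, so they hold for $\Pi_n\{T\in\Gamma\}$. The null set in Step 1 does not depend on $\Gamma$ or $F_0$. Letting $\varepsilon\downarrow0$ along a sequence proves (4.1). □

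## Appendix

Part (i) below is a uniform form of Potter's bounds [Bingham, Goldie and Teugels (1987), Section 1.5].

**Theorem A.1.** *Assume* (R) *and fix $\tau<\infty$. The following hold uniformly in $s\le\tau$.*

(i) *For every $\varepsilon>0$ there is $x_0\in(0,1)$ such that*
$$\Big|\log\frac{\ell_s(x)}{\ell_s(x')}\Big|\le\varepsilon\Big(1+\Big|\log\frac x{x'}\Big|\Big)\qquad\text{for }0<x,x'\le x_0.$$
*For some constant $C$, the left side is at most $C+|\log(x/x')|$ for all $x,x'\in(0,1]$.*

(ii) *$R_s(d,u)/d\to0$ as $d/(d+u)\to0$, uniformly in $d\ge1$.*

*Proof.* By monotonicity in $\lambda$, the convergence in (R) is uniform for $\lambda\in[1/e,1]$. So $|\log(\ell_s(\lambda x)/\ell_s(x))|\le\varepsilon$ for these $\lambda$ and all small $x$. Iterating gives the first bound. For the second, take $\varepsilon=1$ and note that $\ell_s$ is uniformly bounded away from $0$ and $\infty$ on $[x_0,1]$.

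For (ii), take any sequence of triples $(s,d,u)$ with $\xi=d/(d+u)\to0$. Let $\kappa'$ be the image of $\kappa_s/\kappa_s(0,\xi]$ under $x\mapsto x/\xi$. By (i), $\kappa'(0,y]\to y$ for each $y>0$, and $\kappa'(0,y]\le e^Cy^2$ for $y\ge1$. A change of variables gives
$$e^{R_s(d,u)}=\frac{\int_0^{1/\xi}y^{d-1}(1-\xi y)^u\,\kappa'(dy)}{\int_0^{1/\xi}y^{d-1}(1-\xi y)^u\,dy}.$$
Here $(1-\xi y)^u\le e^{-d(1-\xi)y}$, and $(1-\xi y)^{u/d}\to e^{-y}$ locally uniformly. Passing to a subsequence, either $d$ is constant or $d\to\infty$.

If $d$ is constant, both integrals converge to $\int_0^\infty y^{d-1}e^{-dy}dy$, the tails being controlled by the quadratic bound on $\kappa'$.

If $d\to\infty$, the integrands are eventually at most $\{e(1-\xi)\}^{-(d-1)}e^{-y/2}$. So $d^{-1}$ times the logarithm of either integral has upper limit at most $-1$. Restricting to $y\in(1,1+\rho]$ shows that the lower limit is at least $-(1+\rho)$ for every $\rho>0$.

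In both cases $R_s(d,u)/d\to0$. □
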